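# Structural Optimality and the Worst-Case Bit Cost of Decentralized Data Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Zhu and Chen gave a hidden-variable condition under which sensors lose nothing by reducing their data to local statistics before quantization, and asked for more general conditions. We study this question when the guarantee must hold for all costs, all quantizer sizes and all block lengths, as theirs does. Alphabets are arbitrary, and we assume that no sensor's observation is independent of the parameter. We first prove that a reduction is optimal if and only if the sensors can simulate their observations from the statistics using shared randomness. We then determine the worst-case factor by which the number of bits must grow to compensate for a reduction. For two sensors this factor is $1$, $2$ or $\infty$, and each case has a single-letter characterization. For $K$ sensors it lies in $\{1,\dots,K,\infty\}$, provided that the statistics satisfy an entropy inequality, as all strictly positive distributions on finite alphabets do. Below this factor, the ratio of the two Bayesian risks can be made arbitrarily large.

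## I. Introduction

A sufficient statistic can replace the data in any centralized inference problem, even when the data must be quantized. The same holds in a sensor network whose observations are conditionally independent given the parameter, the standard instance being the likelihood ratio quantizer [2]. With dependent observations it can fail. A part of the data that says nothing about the parameter may still help the sensors coordinate their messages.

Xu, Zhu and Chen [1] identified a class of dependent models in which reduction is harmless. Suppose that a hidden variable $W$ makes the observations independent of each other and of the parameter, and that each local statistic is sufficient for $W$. Then quantizing the statistics attains the same Bayesian risk as quantizing the data [1, Theorem 4]. They observed that this condition is not necessary, since it misses the case of identical observations, and left more general conditions open.

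This paper addresses the following question: *exactly which reductions are harmless, and how many additional bits do the others cost?* The hypothesis of [1] is preserved under independent repetition of the model, so its conclusion holds at every block length. We ask for the same guarantee. Assuming that no observation is independent of the parameter, we obtain two results.

1. A reduction is optimal at all block lengths if and only if the statistics can simulate the observations with shared randomness (Theorem 1). For jointly Gaussian models this identifies the minimal optimal reduction (Corollary 1).
2. Allow one sensor to simulate the observations of several, and let $\kappa$ be the smallest possible number of observations assigned to the busiest sensor. Then $\kappa b$ bits of reduced data per sensor always match $b$ bits of raw data. With any smaller factor, there are problems in which the raw data almost always give the correct decision and the reduced data almost never do (Theorem 2). For three or more sensors this converse also needs an entropy inequality.

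The problems used in the converses are specially constructed. They have long blocks, and their costs are supported on a rare parameter event. Thus the results concern guarantees that are uniform over costs. They do not say that a reduction fails for a particular cost or at block length one.

The closest earlier work concerns team problems, in which the cost depends directly on the agents' actions. Lehrer, Rosenberg and Shmaya [3] proved that one finite information structure is better than another in all such problems exactly when it can simulate the other with shared randomness. Hogeboom-Burr and Yüksel [4, Theorem 4.8] extended this to standard Borel spaces under a domination condition. Wu [5] and Lemon and Lall [6] developed the corresponding notions of sufficient statistics. The simulation condition and its sufficiency come from this literature. Its necessity here does not follow from those results, because the fusion rule is redesigned after the reduction. Indeed, necessity is false at block length one (Example 1). The team results also do not address additional bits.

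Also related is the study of nonlocal correlations as a resource for communication. Van Dam [7] showed that the Popescu–Rohrlich correlation [8] gives unbounded savings. Tavakoli, Żukowski and Brukner [9] found a nonlocal correlation that is useless in all one-way problems of a fixed size. Rout et al. [10] showed that, in one-way communication, a payoff that reads the message can be replaced by an ordinary payoff. The proof of Theorem 1 serves a similar purpose for simultaneous messages. In our setting the source is fixed, and only the cost and the block length can be chosen.

Section II describes the model and the simulation condition. Section III characterizes structural optimality. Section IV determines the cost in bits and gives examples. Section V discusses what remains open.

## II. Sufficiency and Simulation in Decentralized Inference

### A. The Model

There are $K\ge2$ sensors, and $[K]=\{1,\dots,K\}$. Random variables take values in standard Borel spaces, and all maps are measurable. The parameter is $\theta$. Sensor $i$ observes $X_i$ and may reduce it to $T_i=T_i(X_i)$. We write $X$ and $T$ for the two tuples, and $T_{-l}$ for $T$ without its $l$th entry. Independent copies $(\theta(k),X(k))$ of $(\theta,X)$ are called *letters*. A superscript $n$ denotes the first $n$ letters.

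A *problem* consists of a block length $n$, a set of decisions, and a cost $d(\theta^n,\hat\theta)\ge0$ that is integrable for each decision $\hat\theta$. Its minimum Bayesian risk is
$$R(L)=\inf_{\gamma_1,\dots,\gamma_K,h}E\,d\big(\theta^n,h(\gamma_1(X_1^n),\dots,\gamma_K(X_K^n))\big),$$
where each quantizer $\gamma_i$ has at most $L$ levels. Let $R'(L)$ be the same infimum with $T_i^n$ in place of $X_i^n$. Clearly $R'(L)\ge R(L)$. We call $T$ *structurally optimal at all block lengths* if equality holds for every problem and every $L$.

The converses use the following assumption.

**(A)** For each $i$, the observation $X_i$ is not independent of $\theta$.

### B. Simulation

An *assignment* is a map $\alpha:[K]\to[K]$, which makes sensor $\alpha(i)$ responsible for observation $i$. Its *load* is $\max_j|\alpha^{-1}(j)|$. Let $S$ be uniform on $[0,1]$ and independent of $(\theta,X)$.

**Definition 1.** An assignment $\alpha$ is *feasible* if, for every $M$, all maps $q_i$ into $[M]$ and every $\epsilon>0$, there are maps $f_i$ into $[M]$ such that the laws of
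$$\big(\theta,(f_i(T_{\alpha(i)},S))_{i\in[K]}\big)\quad\text{and}\quad\big(\theta,(q_i(X_i))_{i\in[K]}\big)$$
are within $\epsilon$ in total variation. We say that $T$ *simulates* $X$ if the identity assignment is feasible. We denote by $\kappa$ the least load of a feasible assignment, with $\kappa=\infty$ if there is none.

For finite alphabets it suffices to take the $q_i$ injective. The simulated laws then form a polytope, so feasibility is decided by a linear program.

Under the hypothesis of [1, Theorem 4], the law of $X$ given $(\theta,W,T)$ is $\prod_ip(x_i|t_i)$. Hence $T$ simulates $X$ by independent local sampling. The case left outside that theorem is also covered. If $X_1=X_2$ and both statistics are sufficient, then both sensors know the posterior of $\theta$. They can use $S$ to draw the same sample of $X_1$ given that posterior.

For a cost $c(\theta,u)\in[0,1]$ with $u\in[M]^K$, put
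$$v_\alpha(c)=\inf_{f_1,\dots,f_K}E\,c\big(\theta,f_1(T_{\alpha(1)}),\dots,f_K(T_{\alpha(K)})\big).$$
Shared or private randomness does not lower this infimum. The next lemma is the argument of [3], [4] in the form that we need.

**Lemma 1.**

1. If $\alpha$ is feasible and has load $r$, then $R'(L^r)\le R(L)$ for every problem and every $L$.
2. If $\alpha$ is not feasible, there are $M$, maps $q_i$ and a cost $c$ such that $E\,c(\theta,q_1(X_1),\dots,q_K(X_K))<v_\alpha(c)$.

*Proof.* 1) Fix $\gamma_1,\dots,\gamma_K,h$ and $\epsilon>0$. The level sets of $\gamma_i$ can be approximated by finite unions of measurable rectangles. So there are finite-valued $q_i$ such that, outside probability $\epsilon$, $\gamma_i$ agrees with a function of $(q_i(X_i(k)))_{k\le n}$ having the same levels.

Simulate these variables letter by letter with accuracy $\epsilon/n$, and let sensor $\alpha(i)$ send the $i$th message. The joint law of $\theta^n$ and the messages changes by at most $(K+1)\epsilon$, and the law of $\theta^n$ is unchanged. The cost is bounded by the integrable function $\max_ud(\theta^n,h(u))$, so the risk converges to the original risk as $\epsilon\to0$. Finally, fix the shared randomness at a value that does at least as well as the average.

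2) Take $M$ and $q_i$ for which Definition 1 fails. Identify each law in that definition with its vector $(P(u|\theta))_u$ of functions in $L^1(P_\theta)$. The simulated laws form a convex set whose closure omits the target law. The Hahn–Banach theorem gives a bounded cost that separates them strictly, and an affine rescaling puts it in $[0,1]$. ∎

## III. A Necessary and Sufficient Condition for Structural Optimality

### A. Problems with a Key

To limit the effect of redesigning the fusion rule, we let the cost depend on a variable that the fusion center does not see. A *keyed problem* has a key $Z$, uniform on a finite set and independent of $(\theta^n,X^n)$, and a cost $e(Z,\theta^n,\hat\theta)\in[0,1]$. The quantizers may depend on $Z$, but the fusion rule may not. Write $R_e(L)$ and $R_e'(L)$ for the minimum risks with raw and reduced data.

**Lemma 2.** Assume (A). For every keyed problem and every $\epsilon>0$, there are an ordinary problem and a parameter event $\mathcal E$ of positive probability such that, for all $L$,
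$$R(L)\le P(\mathcal E)\,(R_e(L)+\epsilon),\qquad R'(L)\ge P(\mathcal E)\,R_e'(L).$$
The new cost vanishes outside $\mathcal E$ and takes values in the range of $e$ on $\mathcal E$.

*Proof.* By (A), there are sets $B_i$ and $D_i$ with $0<P(\theta\in B_i)<1$ and
$$P(X_i\in D_i\mid\theta\in B_i)\ne P(X_i\in D_i\mid\theta\notin B_i).$$
For each sensor $i$ and each key value $z'$, add a group of $r$ letters. Let $\mathcal E_z$ be the event that, in every group $(i,z')$, all parameters lie in $B_i$ if $z'=z$ and all lie outside $B_i$ if $z'\ne z$. These events are disjoint and have the same positive probability. Let $\mathcal E$ be their union. Define the cost to be $e(z,\theta^n,\hat\theta)$ on $\mathcal E_z$ and zero outside $\mathcal E$.

Given $\mathcal E_z$, the letters remain independent. Sensor $i$ can therefore estimate $z$ from the frequencies of $D_i$ in its groups. For large $r$, all sensors are correct with conditional probability at least $1-\epsilon$. This gives the first inequality.

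For the second, take any system that uses reduced data. For each $z$, fix the added letters at values for which the risk is at most its conditional average given $\mathcal E_z$. This gives quantizers that depend on $z$, and leaves the fusion rule unchanged. ∎

### B. The Characterization

**Theorem 1.** If $T$ simulates $X$, then $T$ is structurally optimal at all block lengths. Under (A), the converse holds.

Thus, under (A), every sufficient condition for structural optimality that is preserved by independent repetition implies simulation.

*Proof.* The first statement is Lemma 1(1). Suppose that $T$ does not simulate $X$. Write $v=v_{\rm id}$, and let $v_X$ be the same infimum with raw observations, so that $v_X\le v$. Lemma 1(2) gives a cost $c$ on $\mathcal U=[M]^K$ with $v_X(c)<v(c)$. Put $N=|\mathcal U|$. For a permutation $\pi$ of $\mathcal U$, let $c_\pi(\theta,u)=c(\theta,\pi(u))$.

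Consider the keyed problem with $n=1$, decision set $\mathcal U$ and key $(\pi,y)$, where $\pi$ is a permutation and $y\in\mathcal U\cup\{*\}$. There are $(N+1)!$ keys. The cost is $\mathbf 1\{\hat\theta\ne y\}$ if $y\in\mathcal U$, and $c_\pi(\theta,\hat\theta)$ if $y=*$.

With raw data, use the identity fusion rule, and send the coordinates of $y$ when $y\in\mathcal U$. This gives
$$(N+1)!\,R_e(M)\le\sum_\pi v_X(c_\pi)<\sum_\pi v(c_\pi).$$

With reduced data, consider any fusion rule $h:\mathcal U\to\mathcal U$, and sum the risk over all keys. If $h$ omits a value, the sum is at least $N!\ge\sum_\pi v(c_\pi)$. Otherwise $h$ is a permutation, and the sum is at least
$$\sum_\pi v(c_{\pi\circ h})=\sum_\pi v(c_\pi).$$
Hence $R_e(M)<R_e'(M)$. Lemma 2, with $\epsilon$ smaller than the gap, gives an ordinary problem with $R(M)<R'(M)$. ∎

### C. Gaussian Observations

For sensors $i_1,\dots,i_r$ with $r\ge1$, set $\mu_0=\theta$ and $\mu_k=E[\mu_{k-1}\mid X_{i_k}]$. We call $\mu_r$ an *iterated mean* of sensor $i_r$.

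**Corollary 1.** Let $(\theta,X)$ be a finite-dimensional Gaussian vector satisfying (A). Statistics $T_i$, linear or not, are structurally optimal at all block lengths if and only if every iterated mean of each sensor $i$ is almost surely a function of $T_i$.

The sufficiency half is a statement about Gaussian teams, of the kind studied in [5]. The necessity half rests on Theorem 1.

*Proof.* We may assume that all means are zero. Let the entries of $V_i$ be a basis for the span of the coordinates of the iterated means of sensor $i$. The residual $N_i=X_i-E[X_i|V_i]$ is linear in $X_i$ and uncorrelated with $V_i$. Since $E[\theta|X_i]$ and every $E[V_j|X_i]$ are linear in $V_i$, the residual is also uncorrelated with $\theta$ and every $V_j$. Thus $(N_1,\dots,N_K)$ is independent of $(\theta,V_1,\dots,V_K)$. If each $T_i$ determines $V_i$, the sensors simulate $X$ by generating a fresh copy of the residuals from $S$.

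Conversely, suppose that $T$ simulates $X$, and fix $i_1,\dots,i_r$. Approximate each $\mu_k$, $k\ge1$, in $L^2$ by a finite-valued function of $X_{i_k}$, and simulate these functions jointly. Letting the errors tend to zero gives a sequence of tuples $\hat\mu_k(T_{i_k},S)$, with $\hat\mu_0=\theta$, along which
$$\|\hat\mu_k-\hat\mu_{k-1}\|_2\to\|\mu_k-\mu_{k-1}\|_2 .$$
By orthogonality,
$$\|\hat\mu_k-\mu_{k-1}\|_2^2=\|\hat\mu_k-\mu_k\|_2^2+\|\mu_k-\mu_{k-1}\|_2^2 .$$
Induction on $k$ now gives $\hat\mu_k\to\mu_k$ in $L^2$. Averaging over $S$ shows that $\mu_r$ is an $L^2$ limit of functions of $T_{i_r}$. Theorem 1 completes the proof. ∎

## IV. Decentralized Data Reduction with Additional Bits

### A. The Exact Factor

For a bounded $F\ge0$ and a random variable $V$, write
$$\operatorname{Ent}(F|V)=E\Big[F\log\frac{F}{E[F|V]}\Big].$$
Our second assumption is a quantitative form of the intersection property of Markov chains.

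**(B)** There is a constant $C$ such that, for every $j$ and every bounded $F=F(T)\ge0$,
$$\operatorname{Ent}(F|T_j)\le C\sum_{l\ne j}\operatorname{Ent}(F|T_{-l}).$$

For $K=2$ this always holds, because $T_{-l}=T_j$. For independent statistics it holds with $C=1$, by subadditivity of entropy. It holds with $C=D^2$ if the law of $T$ has a density between $1/D$ and $D$ with respect to a product probability measure. Indeed, $\operatorname{Ent}(F|V)$ is the infimum of $E[F\log(F/G)-F+G]$ over positive functions $G$ of $V$, and the integrand is nonnegative. This is the perturbation argument of Holley and Stroock [11]. In particular, (B) holds for every strictly positive distribution on finite alphabets.

**Theorem 2.** Assume (A) and (B).

1. If $\kappa<\infty$, then $R'(L^\kappa)\le R(L)$ for every problem and every $L$.
2. Let $1\le\rho<\kappa$ and $0<\epsilon<1$. For every sufficiently large $L$ there is a problem whose cost takes values in $\{0,1\}$ and vanishes outside a parameter event $\mathcal E$ of positive probability, such that
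$$R(L)\le\epsilon\,P(\mathcal E),\qquad R'(L^\rho)\ge(1-\epsilon)\,P(\mathcal E).$$

Since $L^\rho$ levels correspond to $\rho\log_2L$ bits, $\kappa$ is the exact worst-case factor in the number of bits. For the two-sensor network of [1] it has a simple form.

**Corollary 2.** Let $K=2$ and assume (A). Then the conclusions of Theorem 2 hold with

- $\kappa=1$ if $T$ simulates $X$;
- $\kappa=2$ if $T$ does not simulate $X$, but $\theta-T_j-(X_1,X_2)$ is a Markov chain for some $j$;
- $\kappa=\infty$ otherwise.

*Proof.* By Lemma 1(1) and Theorem 1, an assignment of load one is feasible only if the identity is feasible. It remains to show that the constant assignment $j$ is feasible exactly when $\theta-T_j-(X_1,X_2)$.

If the chain holds, sensor $j$ samples $X$ given $T_j$. Conversely, let the assignment be feasible, and let $B$ be a set of parameter values. The minimum mean square error for estimating $\mathbf 1_B(\theta)$ from $T_j$ is at most that from any pair $(q_1(X_1),q_2(X_2))$, and hence at most that from $X$. Therefore $P(\theta\in B|T_j)=P(\theta\in B|X)$. ∎

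### B. Three Lemmas

The first lemma turns a small gap in expected cost into a test that simulated data almost always fail. It is a qualitative concentration bound for repeated games. For finite two-player games, exponential bounds are due to Rao [14]. The conditioning below follows Raz [12] and Holenstein [13], and its multiplayer form appears in [15]. We include a proof that covers our alphabets and costs.

**Lemma 3.** Assume (B). Fix an assignment $\alpha$, a cost $c$ on $[M]^K$ with values in $[0,1]$, and $\delta>0$. Let $U_i^n\in[M]^n$ be a function of $T_{\alpha(i)}^n$, and put $\bar c=\frac1n\sum_kc(\theta(k),U(k))$. Then $P(\bar c\le v_\alpha(c)-\delta)\to0$ as $n\to\infty$, uniformly over these functions.

*Proof.* Write $v=v_\alpha(c)$. We first show that every indicator of the form $F=\prod_jF_j(T_j^n)$, with $F_j\in\{0,1\}$, satisfies
$$E[F(v-\bar c)]\le C_1/\sqrt n,\qquad C_1=1+K\sqrt{CK}.\tag{1}$$

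Let $\beta_1,\dots,\beta_n$ be uniform on $[K]$, independent of each other and of the data. Put $\Omega_k=(\beta_k,T_{-\beta_k}(k))$ and $\Omega=(\Omega_k)_k$, and let $\Omega_{-k}$ omit the $k$th entry. Define
$$H_k=E[F\mid\Omega_{-k},T(k)],\qquad H_{kj}=E[F\mid\Omega_{-k},T_j(k)].$$
The letters are independent given $\Omega$, and $H_k=E[F\mid\Omega,T(k)]$. Bessel's inequality therefore gives
$$1\ge\sum_k\|H_k-E[F|\Omega]\|_2^2=\frac1K\sum_{k,l}\big\|H_k-E[H_k\mid\Omega_{-k},T_{-l}(k)]\big\|_2^2 .$$
Applying (B) to $1+tG$ and letting $t\to0$ gives, for bounded $G=G(T)$,
$$\|G-E[G|T_j]\|_2^2\le C\sum_{l\ne j}\|G-E[G|T_{-l}]\|_2^2 .$$
Use this for $H_k$ with $\Omega_{-k}$ fixed. By the Cauchy–Schwarz inequality, for each $j$,
$$\frac1n\sum_kE|H_k-H_{kj}|\le\sqrt{CK/n}.\tag{2}$$

Fix $k$. We construct a randomized rule for the single letter $k$, with $\Omega_{-k}$ as shared randomness. Given $(\Omega_{-k},\theta(k),T(k))$, the sequences $T_j^n$ are independent, and the law of $T_j^n$ depends only on $(\Omega_{-k},T_j(k))$. Sensor $j$ draws a sequence from this law conditioned on $F_j=1$, choosing arbitrarily if that event is null. It then computes its outputs at letter $k$. The resulting tuple $\tilde U$ satisfies
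$$E[H_k\,c(\theta(k),\tilde U)]=E[F\,c(\theta(k),U(k))].$$

Let $g$ be any single-letter rule for the assignment $\alpha$. Denote its cost on letter $k$ by $c_k^g$ and its mean cost by $v_g$. Let $\tau$ be shared and uniform on $[0,1]$. Sensor $j$ uses its part of $\tilde U$ if $\tau\le H_{kj}$, and follows $g$ otherwise. Except with probability $\sum_jE|H_k-H_{kj}|$, all these comparisons agree with the comparison of $\tau$ and $H_k$. Since $E[H_kc_k^g]=E[Fc_k^g]$, we obtain
$$v\le E[F\,c(\theta(k),U(k))]+v_g-E[Fc_k^g]+\sum_jE|H_k-H_{kj}|.$$
Average over $k$. The variables $c_k^g$ are independent, so their average is within $n^{-1/2}$ of $v_g$ in $L^1$. Together with (2), this gives
$$v\le E[F\bar c]+v_g(1-EF)+C_1/\sqrt n .$$
Letting $v_g$ decrease to $v$ proves (1).

Now choose a uniformly random set of $r<n$ letters. Let $\hat c$ be the average cost on these letters and $\check c$ the average on the others. Then $E|\hat c-\bar c|\le r^{-1/2}$ and $|\check c-\bar c|\le r/n$. Fix the chosen set and the values of $(\theta,T)$ on it. The outputs on this set partition the remaining data into at most $M^{Kr}$ product events, and $\hat c$ is constant on each. Summing (1), for $n-r$ letters, over the events with $\hat c<v$ gives
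$$E[\mathbf 1\{\hat c<v\}(v-\check c)]\le M^{Kr}C_1/\sqrt{n-r}.$$
Hence
$$E(v-\bar c)^+\le M^{Kr}C_1/\sqrt{n-r}+2r^{-1/2}+r/n .$$
Let $n\to\infty$ and then $r\to\infty$, and apply Markov's inequality. ∎

The second lemma is an intersection property for short lists. It is immediate when $K=2$.

**Lemma 4.** Assume (B). For all $\ell\ge1$ and $\epsilon>0$ there is an integer $\ell'$, depending only on $\ell,\epsilon,C,K$, with the following property. Fix $n$, $j$ and a finite set $A$. For $l\ne j$, let $\Lambda_l(T_{-l}^n)\subseteq A$ have size at most $\ell$. Then there is a set $\Lambda(T_j^n)$ of size at most $\ell'$ that contains $\bigcap_{l\ne j}\Lambda_l$ with probability at least $1-\epsilon$.

*Proof.* We first extend (B) to $n$ letters by the usual tensorization. Let $\operatorname{Ent}_k$ denote the single-letter functional applied to letter $k$, with the other letters held fixed and then averaged. For $V=T_j$ or $V=T_{-l}$, put $F_k^V=E[F\mid T(1),\dots,T(k),V^n]$. Telescoping gives
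$$\operatorname{Ent}(F|V^n)=\sum_k\operatorname{Ent}_k(F_k^V|V).$$
For $l\ne j$, the function $F_k^{T_j}$ is obtained from $F_k^{T_{-l}}$ by a conditional average over the letters after $k$. By (B) and the convexity of $\operatorname{Ent}$ in $F$,
$$\operatorname{Ent}_k(F_k^{T_j}|T_j)\le C\sum_{l\ne j}\operatorname{Ent}_k(F_k^{T_j}|T_{-l})\le C\sum_{l\ne j}\operatorname{Ent}_k(F_k^{T_{-l}}|T_{-l}).$$
Summing over $k$ yields
$$\operatorname{Ent}(F|T_j^n)\le C\sum_{l\ne j}\operatorname{Ent}(F|T_{-l}^n).\tag{3}$$

Let $\Gamma=\bigcap_{l\ne j}\Lambda_l$ and $\Lambda=\{a:P(a\in\Gamma\mid T_j^n)\ge\ell/\ell'\}$. Then $|\Lambda|\le\ell'$. Order $A$, and let $E_a$ be the event that $a$ is the first element of $\Gamma\setminus\Lambda$. Since $P(E_a|T_j^n)\le\ell/\ell'$,
$$\sum_a\operatorname{Ent}(\mathbf 1_{E_a}|T_j^n)\ge P(\Gamma\not\subseteq\Lambda)\log(\ell'/\ell).$$
Given $T_{-l}^n$, at most $\ell$ of the events $E_a$ have positive probability. As $x\log(1/x)\le1$, we have $\sum_a\operatorname{Ent}(\mathbf 1_{E_a}|T_{-l}^n)\le\ell$. By (3), it suffices to take $\ell'\ge\ell e^{CK\ell/\epsilon}$. ∎

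The third lemma connects the number of bits with the load of an assignment. Let $A_1,\dots,A_K$ be finite sets. Let the key $Z$ consist of independent uniform $s$-bit strings $Z(i,a)$, one for each $i$ and each $a\in A_i$. A decision has the form $(a_i,y_i)_{i\in[K]}$, and is *valid* if $y_i=Z(i,a_i)$ for all $i$. We count how many strings can be recovered when messages are reused across many runs, an idea from lower bounds for simultaneous messages [16].

**Lemma 5.** For $\rho\ge1$ and $\epsilon>0$ there are $\ell$ and $s_0$, depending only on $K,\rho,\epsilon$, such that the following holds for $s\ge s_0$. Let $Y_1,\dots,Y_K$ be independent given $\Omega$, and let $Z$ be independent of $(\Omega,Y)$. Suppose that sensor $j$ quantizes $(Y_j,Z)$ with at most $2^{\rho s}$ levels, and that the decision is a function of the messages.

Then there are sets $\Lambda_{ij}(\Omega,Y_j,Z)\subseteq A_i$ of size at most $\ell$ such that, outside an event of probability at most $\epsilon$, a valid decision satisfies
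$$a_i\in\Lambda_{i\alpha(i)}\quad\text{for all }i$$
for some assignment $\alpha$ of load at most $\rho$. The assignment may depend on the outcome.

*Proof.* For a small $\eta>0$, define
$$\Gamma_{ij}=\{a:P(\text{valid},\,a_i=a\mid\Omega,Y_j,Z)\ge\eta\},$$
$$\Gamma_i=\{a:\max_jP(a\in\Gamma_{ij}\mid\Omega,Z)\ge\eta\}.$$
Then $|\Gamma_{ij}|\le1/\eta$ and $|\Gamma_i|\le K/\eta^2$. Put $\Lambda_{ij}=\Gamma_{ij}\cup\Gamma_i$ and $r=\lfloor\rho\rfloor+1$. Consider the following events.

- $B_i$: the decision is valid and $a_i\notin\bigcup_j\Gamma_{ij}$.
- $B_j'$: the decision is valid and $a_i\in\Gamma_{ij}\setminus\Gamma_i$ for at least $r$ indices $i$.

Suppose that the decision is valid and none of these events occurs. Assign each $i$ with $a_i\notin\Gamma_i$ to some $j$ with $a_i\in\Gamma_{ij}$. No sensor receives more than $r-1\le\rho$ indices. There are at least as many unused sensors as remaining indices, so assign those indices to distinct unused sensors. This gives the required $\alpha$. It remains to bound the probabilities of the $2K$ events.

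*Counting.* Let $p\ge K$ be a prime. Given $\Omega$, draw $p$ independent copies of each $Y_j$, indexed by $\mathbb F_p$. Each point of $\mathbb F_p^K$ selects one copy per sensor, and so defines a run of the system. All runs use the same key. For a set $\mathcal P$ of points, let $\nu(\mathcal P)$ be the total number of copies used. Let $G$ be the event that every set $\mathcal P$ of valid runs outputs fewer than $\rho\nu(\mathcal P)+1$ distinct pairs $(i,a_i)$.

Fix the copies, a set $\mathcal P$, and $t\ge\rho\nu(\mathcal P)+1$ output positions in $\mathcal P\times[K]$. The messages involved have at most $2^{\rho s\nu(\mathcal P)}$ joint values, and each value determines the outputs. If the $t$ pairs so determined are distinct, the key agrees with the $t$ claimed strings with probability $2^{-st}$. A union bound over message values, sets and positions gives
$$P(G^c)\le2^{(K+1)p^K}\,2^{-s}.$$

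*The event $B_i$.* Use the $p^2$ points $(x+jy)_{j\in[K]}$ with $x,y\in\mathbb F_p$. For any two of them, there is a $j$ such that they differ in every coordinate other than $j$. Condition on $\Omega$, $Z$, the inputs of the first run and the $j$th input of the second. The other inputs of the second run are fresh. By the definition of $\Gamma_{ij}$, the probability that $B_i$ occurs in both runs with the same $a_i$ is at most $\eta$. If $G$ holds and there is no such coincidence, then $B_i$ occurs in fewer than $\rho Kp+1$ of the runs. Hence
$$P(B_i)\le\frac{\rho Kp+1}{p^2}+p^4\eta+P(G^c).$$

*The event $B_j'$.* Use the $p$ points whose coordinates other than $j$ are zero. Fix $i$ and two of these runs. By the definition of $\Gamma_i$, the probability that both have $a_i\in\Gamma_{ij}\setminus\Gamma_i$, with the same $a_i$, is at most $\eta$. Suppose that $G$ holds, that there is no such coincidence, and that $B_j'$ occurs in $N$ runs. Then $rN<\rho(N+K-1)+1$, so $N<\rho K/(r-\rho)$. Hence
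$$P(B_j')\le\frac{\rho K}{(r-\rho)p}+Kp^2\eta+P(G^c).$$

Choose $p$ large, then $\eta$ small, and then $s_0$ large, so that each bound is at most $\epsilon/(2K)$. ∎

### C. Proof of Theorem 2

Part 1 is Lemma 1(1). For part 2, fix $\rho'$ with $\rho<\rho'<\kappa$. Let $\mathcal A$ be the set of assignments of load at most $\rho'$. None of them is feasible.

*Constants.* Choose $m$ with $K^{m-K}>(K-1)^m$, and put
$$\epsilon_1=\frac{\epsilon}{2(K^m+mK^2)}.$$
Take $\ell,s_0$ from Lemma 5 for $(\rho',\epsilon_1)$, and $\ell'$ from Lemma 4 for $(K^m\ell,\epsilon_1)$. Put
$$\zeta=\frac{\epsilon}{2mK^K(\ell')^K}.$$
These constants do not depend on the block length, which we choose next.

*The test.* For each $\alpha\in\mathcal A$, Lemma 1(2) gives maps $q_i^\alpha$ and a cost $c_\alpha$. Let $\delta>0$ be smaller than all the gaps in that lemma. Let $g_i(X_i^n)$ be the array $(q_i^\alpha(X_i(k)))_{\alpha\in\mathcal A,\,k\le n}$, and let $A_i$ be the finite set of all arrays of this shape.

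A tuple in $\prod_iA_i$ *passes* for $\theta^n$ if, for every $\alpha\in\mathcal A$, the average of $c_\alpha$ over its $\alpha$-entries is at most $v_\alpha(c_\alpha)-\delta$. By the law of large numbers and Lemma 3, we can fix $n$ so that
$$P\big((g_i(X_i^n))_i\text{ passes}\big)\ge1-\zeta,\tag{4}$$
and, for all $\alpha\in\mathcal A$ and all maps $f_i$,
$$P\big((f_i(T_{\alpha(i)}^n))_i\text{ passes}\big)\le\zeta.\tag{5}$$

*The keyed problem.* Use $m$ blocks of $n$ letters, and let $T^{[k]}$ denote the statistics in block $k$. Take the key and the decisions as in Lemma 5, with the sets $A_i^m$ and
$$s=\Big\lfloor\log_2\frac{L}{\max_i|A_i|^m}\Big\rfloor .$$
Thus $a_i=(a_{i1},\dots,a_{im})$. A decision is *correct* if it is valid and, for every $k$, the tuple $(a_{1k},\dots,a_{Kk})$ passes for the parameters of block $k$. The cost is $0$ for a correct decision and $1$ otherwise.

With raw data, sensor $i$ obtains $a_i$ by applying $g_i$ to each block, and sends $(a_i,Z(i,a_i))$. This uses at most $L$ levels. By (4), $R_e(L)\le m\zeta\le\epsilon/2$.

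*Reduced data.* For large $L$ we have $s\ge s_0$ and $L^\rho\le2^{\rho's}$. Fix any system with at most $L^\rho$ levels that uses reduced data, and let $Y_j=(T_j^{[1]},\dots,T_j^{[m]})$. For a pattern $\beta\in[K]^m$, put
$$\Omega_\beta=\big(T_{-\beta_1}^{[1]},\dots,T_{-\beta_m}^{[m]}\big).$$
This hides only one sensor in each block, so the $Y_j$ are independent given $\Omega_\beta$. Lemma 5 gives lists $\Lambda_{ij}^\beta$. Outside an event of probability at most $K^m\epsilon_1$, a valid decision has, for every $\beta$, an assignment $\alpha_\beta\in\mathcal A$ with $a_i\in\Lambda_{i\alpha_\beta(i)}^\beta$ for all $i$.

Some assignment $\alpha$ is then shared by at least $K^{m-K}>(K-1)^m$ patterns. So there is a block $k$ at which these patterns take all $K$ values. For $l\ne j$, define
$$\Lambda_{ij}^{k,l}=\bigcup_{\beta:\,\beta_k=l}\Lambda_{ij}^\beta .$$
For this $\alpha$ and $k$, and for every $i$,
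$$a_i\in\bigcap_{l\ne\alpha(i)}\Lambda_{i\alpha(i)}^{k,l}.$$

The set $\Lambda_{ij}^{k,l}$ has size at most $K^m\ell$. It depends on block $k$ only through $T_{-l}^{[k]}$, which includes $T_j^{[k]}$. Apply Lemma 4 for every triple $(i,j,k)$, with the key and the other blocks fixed. We obtain sets $\tilde\Lambda_{ij}^k$ of size at most $\ell'$ that depend on block $k$ only through $T_j^{[k]}$. Outside an event of total probability at most $(K^m+mK^2)\epsilon_1=\epsilon/2$, a correct decision implies the following for some $k$ and some $\alpha\in\mathcal A$:
$$\prod_i\tilde\Lambda_{i\alpha(i)}^k\ \text{ contains a tuple whose $k$th components pass in block $k$.}\tag{6}$$

Fix $k$ and $\alpha$, and condition on the key and the other blocks. Order each list, and pad it arbitrarily to length $\ell'$. Each of the $(\ell')^K$ choices of one position per list gives maps of the form in (5). So (6) has probability at most $(\ell')^K\zeta$. The probability of a correct decision is therefore at most
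$$\epsilon/2+mK^K(\ell')^K\zeta=\epsilon .$$
Thus $R_e'(L^\rho)\ge1-\epsilon$. Lemma 2, with accuracy $\epsilon/2$, gives the required ordinary problem. ∎

### D. Examples

The first two examples show that statistics can be both locally and globally sufficient and still have $\kappa=\infty$.

**Example 1.** Let $\theta=(T_1,T_2)$ and $X_i=(T_i,V_i)$. Here $T_1,T_2,V_1$ are independent fair bits and
$$V_2=V_1\oplus T_1T_2\oplus N,$$
where $N$ is an independent bit with $P(N=0)=w\in[1/2,1]$. This is a noisy form of the correlation in [8]. Assumption (A) holds, and the statistics are locally and globally sufficient. At block length one they are optimal for every $w$, since two levels per sensor reveal $\theta$.

Using independent shared fair bits $S_0,S_1,S_2$, the sensors can form
$$\hat V_1=S_0\oplus S_2T_1,\qquad\hat V_2=S_0\oplus S_1T_2\oplus S_1S_2 .$$
Then $\hat V_1\oplus\hat V_2\oplus T_1T_2=(T_1\oplus S_1)(T_2\oplus S_2)$, so this simulates the model with $w=3/4$. Mixing with independent bits gives $\kappa=1$ for all $w\le3/4$. For $w>1/2$, the law of $X$ given $T$ is not a product, so [1, Theorem 4] does not apply.

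No maps satisfy $f_1(t_1)\oplus f_2(t_2)=t_1t_2$ at all four inputs. Hence simulation is impossible for $w>3/4$. Neither statistic is globally sufficient alone, so Corollary 2 gives $\kappa=\infty$. The factor jumps from $1$ to $\infty$ as $w$ passes $3/4$.

**Example 2.** Let $X_1,X_2$ be jointly Gaussian standard normal vectors in $\mathbb R^p$, with $p\ge3$. Let their cross-covariance be a diagonal matrix $D$ with distinct diagonal entries in $(0,1)$. Put $\theta=\mathbf 1^{\mathsf T}(X_1+X_2)+N$, where $N$ is an independent standard normal variable. Assumption (A) holds. The two-dimensional statistics
$$T_i=(\mathbf 1^{\mathsf T}X_i,\ \mathbf 1^{\mathsf T}DX_i)$$
are locally and globally sufficient.

The iterated means of sensor $i$ include $\mathbf 1^{\mathsf T}(I+D)D^kX_i$ for all $k\ge0$. By the Vandermonde determinant, they determine $X_i$. Also, $E[\theta|X]$ is not a function of either observation alone. By Corollaries 1 and 2, every reduction in which some $T_i$ fails to determine $X_i$ has $\kappa=\infty$. This includes the statistics above.

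**Example 3.** Every value $r\in[K]$ of $\kappa$ occurs under (A) and (B). Let $\theta=(\theta_r,\dots,\theta_K)$ consist of independent fair bits, and let $X_i=\theta_{\max(i,r)}$. Take $T_i$ constant for $i<r$ and $T_i=X_i$ otherwise. Observation $i$ must be assigned to sensor $\max(i,r)$, so $\kappa=r$.

The last two examples show that, for $K=3$, neither assumption can be removed from Theorem 2.

**Example 4.** Let $X_1=X_2=X_3=\theta$ be a fair bit, with $T_1=T_2=\theta$ and $T_3$ constant. Then (A) holds and $\kappa=2$. However, sensors 1 and 2 can divide the three messages between them. Thus $R'(L^{3/2})\le R(L)$ whenever $L$ is a perfect square.

**Example 5.** Let $\theta$ and $X_1$ be independent fair bits. Let $X_2=X_1\oplus\theta\oplus N$, where $N$ is an independent bit with $P(N=1)=1/3$. Let $X_3=T_3=\theta$, and let $T_1,T_2$ be constant. Then (B) holds. A feasible assignment must give sensor 3 both $X_3$ and at least one of $X_1,X_2$, so $\kappa\ge2$.

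Fix $L$-level quantizers of the raw data, and let $p_1,p_2$ be the laws of the first two messages. Two-function hypercontractivity [17] states that $E[fg]\le\|f\|_{4/3}\|g\|_{4/3}$ for functions of uniform binary strings with coordinatewise correlation $1/3$. Hence
$$P(u_1,u_2\mid\theta^n)\le\big(p_1(u_1)p_2(u_2)\big)^{3/4}.$$
The right side sums to at most $L^{1/2}$. So $P(\cdot\mid\theta^n)\le L^{1/2}Q$ for a law $Q$ that does not depend on $\theta^n$.

Let sensor 3 and the fusion center share $\lfloor L^{3/4}\rfloor$ independent samples from $Q$. Sensor 3 selects one by rejection sampling, and sends its index together with its own message. For every $\theta^n$, the selection fails with probability $(1-L^{-1/2})^{\lfloor L^{3/4}\rfloor}=o(1)$. After the shared samples are fixed, we obtain
$$R'(L^{7/4})\le R(L)+o(1)P(\mathcal E),$$
uniformly over the costs allowed in Theorem 2(2). That conclusion therefore fails for $\rho=7/4$.

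## V. Conclusion and Discussions

When every observation depends on the parameter, simulation with shared randomness is exactly the condition under which data reduction is optimal for all costs, quantizer sizes and block lengths. It contains the hidden-variable condition of [1] and the case of identical observations. For two sensors, a reduction that violates it doubles the worst-case number of bits if one statistic is globally sufficient by itself. Otherwise no constant factor compensates for it.

Three questions remain open. First, we do not know whether (A) can be removed from Theorem 1. It enters only through Lemma 2, and it excludes models such as testing against independence, in which the marginals do not depend on $\theta$. Second, Example 4 shows that without (B) the load need not give the exact factor for three or more sensors, and we have no formula in that case. Third, Example 1 shows that optimality at block length one is strictly weaker than simulation, and we have not characterized it.
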